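# Parametric Efficiency from Many Samples without a Specified Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a sample of size $n$ is drawn from each of $m$ related univariate populations. Pooling the samples through a density ratio model can give parametric efficiency, but the model has to be specified correctly. We show that when there are many populations, no model has to be specified. We construct an estimator of the distribution functions whose only input is the data. For arbitrary populations, its mean squared error at a point, averaged over the populations, is asymptotically no larger than that of the empirical distribution. If the populations lie in a compact part of an unknown regular parametric family of unknown dimension $d$, this average error is asymptotically at most the Cramér–Rao bound of that family, once $m$ is at least of order $n^{d/2}$. If the family is $s$-Hölder in its parameter, with $s>1$, then $m/n^{d/(2s)}\to\infty$ suffices. If it is analytic, as exponential families are, then $m/(\log n)^d\to\infty$ suffices. These last two conditions are necessary in a minimax sense. When the populations are continuous and their parameters are drawn from a density, a version of the estimator agrees uniformly with the efficient parametric estimator up to $o_p(n^{-1/2})$. Efficiency then carries over to quantiles and other smooth functionals.

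## 1 Introduction

Surveys repeated over years or regions produce many samples from populations of similar shape. An analyst who knew a parametric family containing all these populations could estimate their distribution functions and quantiles much more precisely than by empirical methods. Such a family is rarely known, and a wrong choice causes a bias that does not vanish.

The density ratio model (DRM) of Anderson (1979) is a compromise. It assumes that
$$
dG_k(x)=\exp\{\alpha_k+\theta_k^\top q(x)\}\,dG_0(x),\qquad k=1,\dots,m, \tag{1}
$$
with a specified basis function $q$ and an unspecified base distribution $G_0$. Chen and Liu (2013) showed that it improves quantile estimation. Zhang and Chen (2023) asked how large the improvement can be. They proved that it reaches parametric efficiency when a much larger sample from $G_0$ is available. Related unbalanced designs are studied by Chen (2026) and by Ma, Zhuang and Liu (2026). Zhang and Chen left open the case of many samples of similar sizes, and the case of other estimands.

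Behind these questions lies a more basic one. Model (1) requires the populations to belong to an exponential family with known sufficient statistics. Can parametric efficiency be reached when neither the form nor the dimension of the common family is known? How many populations does this take, and what is lost if no such family exists?

This article answers these questions for $m$ samples of size $n$. For a regular family of dimension $d$, the critical number of populations is
$$
m_*=\begin{cases} n^{d/(2s)}, & \text{if the family is $s$-Hölder in its parameter, } s>1,\\ (\log n)^d, & \text{if the family is analytic in its parameter.}\end{cases} \tag{2}
$$
When $m/m_*\to\infty$, a single estimator attains the parametric bound on average over the populations, without knowing the family, $d$ or $s$. When $m/m_*$ stays bounded, no estimator does so uniformly over small smooth perturbations of the family, unless the family offers no gain to begin with. When $m/m_*\to0$, no estimator improves on the empirical distribution uniformly over those perturbations. If the populations have no common structure, the average risk of our estimator is still asymptotically no larger than that of the empirical distribution.

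The closest earlier work is that of Fithian and Ting (2017), from whom we take the idea of learning the family from related samples. They fit a low-dimensional exponential family and use it to build tests with parametric efficiency. An exponential family of the same dimension generally matches a smooth family only locally, whereas we need accuracy $o(n^{-1/2})$ for populations spread over the whole family. Zhang and Chen (2022) estimate the basis in (1). Qiu, Dai and Zhu (2020) estimate an exponential family from repeated densities and obtain a near-parametric rate when the true family is exponential. Our results concern the exact asymptotic variance, allow families that are not exponential, and identify the number of samples required.

Two other lines of work are relevant. Empirical Bayes methods for Gaussian means exploit unknown structure (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020). Their regret bounds grow with the number of noise-level balls needed to cover the means, which would here be of order $n^{d/2}$ however smooth the family is. The local polynomial manifold estimators of Aamari and Levrard (2019) exploit smoothness, but their error bounds do not go below the noise level, as efficiency requires.

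Our method does not estimate the family. It looks for an equation that the populations nearly satisfy, and uses that equation to remove noise. Known equations are used for this purpose in the method of control variates and by Qin and Lawless (1994). We select the equation by minimizing a risk estimate in the manner of Stein (1981). This is a form of score matching (Hyvärinen, 2005; see also Ghosh et al., 2025), which we combine with penalized model selection (Barron, Birgé and Massart, 1999).

Section 2 states the problem, and Section 3 recalls the parametric benchmark. Section 4 gives the estimator and its efficiency. Section 5 shows that the thresholds in (2) are sharp. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 The research problem

We observe independent samples
$$
X_{k1},\dots,X_{kn}\overset{\text{i.i.d.}}{\sim}G_k,\qquad k=1,\dots,m,
$$
on the real line. We identify distributions with their distribution functions. We write $F_k$ for the empirical distribution of sample $k$, and $\xi_{k,p}$ for the $p$th quantile of $G_k$. Limits are taken as $n\to\infty$ and $m=m_n\to\infty$. If the sample sizes differ but their ratios tend uniformly to one, discarding the surplus observations costs nothing to first order.

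The following conditions describe when efficiency is attained. The estimator uses none of the objects in them.

Let $\Theta$ be a compact subset of an open set $\Omega\subset\mathbb R^d$, with $d\ge1$. To state uniform results, we consider a class of families $\{P_{\tau,\theta}:\theta\in\Omega\}$ indexed by $\tau$ in a compact metric space $\mathcal T$. For a single family we omit $\tau$. Let $g_{\tau,\theta}$ be the densities with respect to a σ-finite measure $\nu$. We call the class *regular* if it satisfies two conditions.

**(i)** The map $(\tau,\theta)\mapsto g_{\tau,\theta}^{1/2}\in L^2(\nu)$ is Fréchet differentiable in $\theta$. The map and its derivative are continuous on $\mathcal T\times\Omega$.

**(ii)** For each $\tau$, the map $\theta\mapsto P_{\tau,\theta}$ is one-to-one on $\Theta$, and the Fisher information is nonsingular on $\Theta$.

Further smoothness refers only to the real functions $\theta\mapsto P_{\tau,\theta}(t)$. The class is *$s$-Hölder* if, for each $t$, these functions have $C^s$ norms bounded uniformly in $\tau$ on some ball around each point of $\Theta$. Here $C^s$ means that the derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. The class is *analytic* if, for each $t$, these functions extend holomorphically to some complex ball around each point of $\Theta$, with a bound uniform in $\tau$. No smoothness in $t$ is involved.

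**(iii)** One of the following holds:

- (a) $\liminf m/n^{d/2}>0$;
- (b) the class is $s$-Hölder for some $s>1$, and $m/n^{d/(2s)}\to\infty$;
- (c) the class is analytic, and $m/(\log n)^d\to\infty$.

Minimal exponential families are regular and analytic on compact subsets of the interior of their natural parameter space. The Weibull family and the logistic location-scale family are examples that are not exponential families.

## 3 Estimation efficiency under a known parametric family

Let $\dot\ell_\theta$ be the score and $I_\theta$ the Fisher information of a regular family. Put
$$
\dot P_\theta(x)=\nabla_\theta P_\theta(x)=\mathrm{Cov}_\theta\{\dot\ell_\theta(X),\mathbb 1(X\le x)\}.
$$
If $G_k=P_{\theta_k}$, let $S_k=n^{-1/2}\sum_j\dot\ell_{\theta_k}(X_{kj})$. An efficient estimator $\tilde\theta_k$, such as the maximum likelihood estimator under the usual conditions, satisfies $\sqrt n(\tilde\theta_k-\theta_k)=I_{\theta_k}^{-1}S_k+o_p(1)$. Hence, uniformly in $x$,
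$$
\sqrt n\{P_{\tilde\theta_k}(x)-G_k(x)\}=\Lambda_k(x)+o_p(1),\qquad
\Lambda_k(x)=\dot P_{\theta_k}(x)^\top I_{\theta_k}^{-1}S_k. \tag{3}
$$
The variance of $\Lambda_k(x)$ is the Cramér–Rao bound $V_{\theta_k}(x)$, where
$$
V_\theta(x)=\dot P_\theta(x)^\top I_\theta^{-1}\dot P_\theta(x).
$$
This is the variance of the projection of $\mathbb 1(X\le x)$ on the span of the scores. It is therefore at most
$$
\sigma_\theta^2(x)=P_\theta(x)\{1-P_\theta(x)\},
$$
the corresponding variance for the empirical distribution. Under (1), the score is $q-\mathbb E_\theta q$, and $V_\theta(x)$ is the benchmark of Zhang and Chen (2023).

## 4 Estimation efficiency under an unknown family

### 4.1 Inference based on an estimated risk

Let $t_1,t_2,\dots$ enumerate the rationals. Define the sequences
$$
\varphi=\big(\mathbb 1(\cdot\le t_j)\big)_{j\ge1},\qquad Y_k=\big(F_k(t_j)\big)_{j\ge1},\qquad \mu_k=\big(G_k(t_j)\big)_{j\ge1}.
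$$
A function on $[0,1]^r$ is applied to a sequence through its first $r$ coordinates.

If the populations lie in a $d$-dimensional family, the $\mu_k$ lie on a $d$-dimensional surface. For a smooth function $R$ that vanishes on this surface, $R(Y_k)$ consists only of noise. Subtracting it from $F_k(x)$ can cancel part of the noise in $F_k(x)$. We let the data choose $R$.

We treat two kinds of target together.

- For a *point* $x$, put $x_k=x$ and $\hat p_k=F_k(x)$.
- For a *level* $p\in(0,1)$, put $x_k=\xi_{k,p}$ and $\hat p_k=p$. Statements about levels assume that all distributions involved are continuous.

In both cases let
$$
f_k=\mathbb 1(\cdot\le x_k),\qquad \zeta_k=\sqrt n\{F_k(x_k)-G_k(x_k)\}.
$$
With $\gamma(u,v)=\min(u,v)-uv$, the covariance of $f_k$ and $\varphi_j$ under $G_k$ is $\gamma_{kj}=\gamma(G_k(x_k),\mu_{kj})$. We estimate it by $\hat\gamma_{kj}=\gamma(\hat p_k,Y_{kj})$. The criterion is
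$$
\mathcal C(R)=\frac1m\sum_{k=1}^m\big\{nR(Y_k)^2-2\hat\gamma_k^\top\nabla R(Y_k)\big\}.
$$

We next define the candidates for $R$. Fix a nonnegative $C^2$ function $\chi$, supported on $[-1,1]$, with $\sum_{c\in\mathbb Z}\chi(u-c)=1$. For each $i\ge 1$, the functions
$$
\chi_{i,c}(y)=\prod_{j=1}^i\chi(iy_j-c_j),\qquad c\in\{0,\dots,i\}^i,
$$
form a partition of unity on $[0,1]^i$. Let $\mathcal V_r$ be the span of the functions $\chi_{i,c}(y)\,y^\alpha$ on $[0,1]^r$, where $i\le r$ and the multi-index $\alpha$ satisfies
$$
(\max_j\alpha_j)^{\#\{j:\,\alpha_j>0\}}\le M_r:=\frac{m}{2r^6(2r+2)^r}.
$$
Here $0^0=1$. A monomial may thus have high degree if it involves few coordinates. This is what gives adaptation to $d$. There are at most $2(r+1)^r$ pairs $(i,c)$, and at most $M_r$ multi-indices with any given support. Therefore
$$
\dim\mathcal V_r\le m/r^6. \tag{4}
$$
Using the Euclidean and operator norms, let
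$$
\mathcal R_r=\big\{R\in\mathcal V_r:\ \|\nabla R\|\le r\ \text{ and }\ \|\nabla^2R\|\le\sqrt n/r^2\ \text{ on }[0,1]^r\big\}.
$$

Put $\bar r=\lfloor\log\min(m,n)\rfloor$. Let $(\hat r,\hat R)$ minimize
$$
\mathcal C(R)+8/r\qquad\text{over }1\le r\le\bar r,\quad R\in\mathcal R_r,
$$
with the largest $r$ chosen in case of ties. For each $r$ this is a finite-dimensional convex problem with compact sublevel sets. The criterion is strictly convex in the values $R(Y_k)$. Thus the corrections
$$
\hat T_k=\sqrt n\,\hat R(Y_k)
$$
are uniquely defined, and they treat the samples symmetrically.

### 4.2 Distribution estimation

For a point $x$, our estimator is
$$
\hat G_k(x)=F_k(x)-\hat R(Y_k).
$$
For either kind of target, define
$$
\mathrm{Risk}=\frac1m\sum_{k=1}^m\mathbb E(\zeta_k-\hat T_k)^2.
$$
For a point, this equals $(n/m)\sum_k\mathbb E\{\hat G_k(x)-G_k(x)\}^2$. Our first result assumes no relationship among the populations.

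**Theorem 4.1.** *There is a universal constant $n_0$ such that, for all $m,n\ge n_0$, all $G_1,\dots,G_m$ and every target,*
$$
\mathrm{Risk}\le\min_{r\le\bar r}\ \inf_{R\in\mathcal R_r}\Big\{\mathcal B(R)+\frac{10}{r}\Big\},
$$
*where*
$$
\mathcal B(R)=\frac1m\sum_{k=1}^m\Big[nR(\mu_k)^2+\mathrm{Var}_{G_k}\big\{f_k-\nabla R(\mu_k)^\top\varphi\big\}\Big].
$$
*In particular, for every $x$,*
$$
\frac nm\sum_{k=1}^m\mathbb E\{\hat G_k(x)-G_k(x)\}^2\le\frac1m\sum_{k=1}^mG_k(x)\{1-G_k(x)\}+\frac{10}{\bar r}. \tag{5}
$$

By (5), searching for a common structure has no first-order cost in average risk. The next theorem shows that the search yields the full parametric gain when a structure exists. We write $V_{\tau,\theta}$ for the Cramér–Rao bound at the target, that is, at $x$ or at the $p$th quantile of $P_{\tau,\theta}$.

**Theorem 4.2.** *Assume Conditions (i) to (iii), and fix a target. For each $n$, let $\tau_n\in\mathcal T$ and $\theta_1,\dots,\theta_m\in\Theta$ be arbitrary. Suppose that $G_k=P_{\tau_n,\theta_k}$ for all $k$, or more generally that*
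$$
\frac nm\sum_{k=1}^m\|G_k-P_{\tau_n,\theta_k}\|_\infty^2\to0. \tag{6}
$$
*Then*
$$
\mathrm{Risk}\le\frac1m\sum_{k=1}^mV_{\tau_n,\theta_k}+o(1).
$$

Since the sequences are arbitrary, the bound is uniform over the class and over all configurations of the parameters. It can be strict, for example when the $\theta_k$ lie in a subfamily of lower dimension.

### 4.3 Quantile estimation and other functionals

We now combine the corrections at different levels into one distribution function. Write $\hat T_k(p)$ for the correction at level $p$, and set $\hat T_k(0)=\hat T_k(1)=0$.

For a function $h$ on $[0,1]$, let $\mathcal I_\ell h$ be its piecewise linear interpolant at the multiples of $2^{-\ell}$. Put $\Delta_\ell=\mathcal I_\ell-\mathcal I_{\ell-1}$. We retain scale $\ell$ on the event
$$
E_\ell=\Big\{\frac1m\sum_{k=1}^m\min\big(1,\|\Delta_\ell\hat T_k\|_\infty\big)\le2^{-\ell/4}\Big\}.
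$$
Define
$$
\bar T_k=\sum_{1\le\ell\le\log n}\mathbb 1(E_\ell)\,\Delta_\ell\hat T_k,\qquad
\check G_k(x)=F_k(x)-n^{-1/2}\,\bar T_k(F_k(x)),
$$
and
$$
\hat G_k^*(x)=\min\Big\{1,\ \sup_{y\le x}\check G_k(y)\Big\}.
$$
Then $\hat G_k^*$ is a distribution function supported on the observations in sample $k$.

**Theorem 4.3.** *Consider a single family of continuous distributions satisfying Conditions (i) to (iii). Suppose that $G_k=P_{\theta_k}$, where $\theta_1,\theta_2,\dots$ are independent draws from an arbitrary unknown Lebesgue density on $\Theta$. Then*
$$
\sup_x\big|\sqrt n\{\hat G_1^*(x)-G_1(x)\}-\Lambda_1(x)\big|\to0
$$
*in probability, under the joint law of the parameters and the data.*

By (3), $\hat G_1^*$ differs from the efficient parametric estimator by $o_p(n^{-1/2})$ in supremum norm. By symmetry, the same holds for any other given population.

**Corollary 4.1.** *Assume the conditions of Theorem 4.3. Let $\Phi$ be a real functional that is Hadamard differentiable at each $P_\theta$, $\theta\in\Theta$, in supremum norm and tangentially to the continuous functions. Then*
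$$
\sqrt n\{\Phi(\hat G_1^*)-\Phi(G_1)\}=\Phi'_{G_1}(\Lambda_1)+o_p(1).
$$
*In particular, suppose that each $P_\theta$ has a positive derivative at its $p$th quantile. Then the $p$th quantile $\hat\xi_{1,p}$ of $\hat G_1^*$ satisfies*
$$
\sqrt n(\hat\xi_{1,p}-\xi_{1,p})=-\frac{\Lambda_1(\xi_{1,p})}{G_1'(\xi_{1,p})}+o_p(1).
$$
*Given $\theta_1$, the leading term is asymptotically normal with the parametric variance $V_{\theta_1}(\xi_{1,p})/G_1'(\xi_{1,p})^2$.*

These results apply to the DRM (1) with any continuous $G_0$ and any measurable $d$-dimensional $q$, provided that the family is minimal and $\Theta$ lies in the interior of its natural parameter space. Indeed, $P_\theta(t)$ is then a ratio of Laplace transforms, so it is analytic in $\theta$. Hence $m/(\log n)^d\to\infty$ gives the asymptotic variances of Zhang and Chen (2023), with no dominant sample and no knowledge of $q$.

## 5 Efficiency when there are too few populations

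The thresholds in (2) are necessary near every smooth family that offers an efficiency gain.

**Theorem 5.1.** *Let $\{P_\theta\}$ be a regular family that is $s$-Hölder with $s>1$, or analytic, and let $m_*$ be given by (2). Fix $x$ and put $\Gamma_\theta=\sigma_\theta^2(x)-V_\theta(x)$. Let the $\theta_k$ be independent with a $C^1$ density $\lambda$ on $\mathbb R^d$ supported in $\Theta$.*

*There are a constant $C$ and a regular class of the same smoothness, containing $\{P_\theta\}$, with the following property. Suppose that $G_k=P_{\tau,\theta_k}$ and $\limsup m/m_*\le\kappa$, where $0<\kappa<\infty$. Then all estimators $\delta_1,\dots,\delta_m$ satisfy*
$$
\liminf_{n\to\infty}\ \sup_{\tau\in\mathcal T}\Big[\frac nm\sum_{k=1}^m\mathbb E_\tau\{\delta_k-G_k(x)\}^2-\int V_{\tau,\theta}(x)\lambda(\theta)\,d\theta\Big]
\ge\int\frac{\Gamma_\theta^2}{\Gamma_\theta+\eta}\,\lambda(\theta)\,d\theta,
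$$
*where $\eta=C\kappa^{2s/(2s+d)}$ in the Hölder case and $\eta=C\kappa$ in the analytic case. The supremum may be restricted to a neighbourhood of the given family in $\mathcal T$ that shrinks with $n$.*

Suppose that $\int\Gamma_\theta\lambda(\theta)\,d\theta>0$. Applying Theorem 5.1 along subsequences and combining it with Theorem 4.2, we see that parametric efficiency is attainable uniformly over this class if and only if $m/m_*\to\infty$.

The resulting bound on the risk is the integral of
$$
\frac{\Gamma_\theta}{\Gamma_\theta+\eta}\,\sigma_\theta^2(x)+\frac{\eta}{\Gamma_\theta+\eta}\,V_\theta(x).
$$
Like the variance in Corollary 5.1 of Zhang and Chen (2023), this is a weighted average of the nonparametric and parametric variances. If $m/m_*\to0$, we may let $\kappa\downarrow0$, and the bound becomes the risk of the empirical distribution.

## 6 Conclusions and discussion

With enough related populations, it is sufficient for parametric efficiency that a regular parametric family exists. The analyst need not know which family it is. For analytic families the required number of populations is only a power of $\log n$, and the estimator has no first-order loss in average risk when no family exists.

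The results have three limitations. First, the risk bounds are averages over the populations, and the uniform expansion concerns a randomly drawn population. We do not claim a guarantee for each fixed population, and (5) is proved for $\hat G_k(x)$ rather than for $\hat G_k^*$.

Second, the class in Theorem 5.1 contains families that are not exponential. The theorem does not say that $(\log n)^d$ populations are needed when the DRM is known to hold.

Third, the constants in Section 4.1 were chosen to give a short proof of adaptation, and they are far too conservative for practical use. We have made no numerical study. Minimizing $\mathcal C$ over smaller spaces of candidates is a natural starting point for one.

## Appendix

### A.1 Proof of Theorem 4.1

This theorem compares the selected correction with every fixed candidate.

*Proof.* Write $\mathrm{av}$ for the average over $k$. In this proof $C$ denotes universal constants. For a candidate $R$, put $T_k(R)=\sqrt nR(Y_k)$ and
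$$
\mathcal L(R)=\mathrm{av}\{\zeta_k-T_k(R)\}^2,\qquad
\mathcal N(R)=\mathrm{av}\{\zeta_kT_k(R)-\hat\gamma_k^\top\nabla R(Y_k)\}.
$$
Then $\mathrm{Risk}=\mathbb E\mathcal L(\hat R)$ and
$$
\mathcal L(R)=\mathcal L(0)+\mathcal C(R)-2\mathcal N(R). \tag{7}
$$

**Step 1: expansion of $\mathcal N$.** Fix $r\le\bar r$ and truncate all sequences to $r$ coordinates. Let $U_k=\sqrt n(Y_k-\mu_k)$. Each of $\zeta_k$ and $U_{kj}$ is a centred binomial variable divided by $\sqrt n$. Its second, fourth and eighth moments are therefore at most $1/4$, $3/16$ and $C$.

The function $\gamma$ takes values in $[0,1/4]$ and is 1-Lipschitz in each argument. Hence
$$
\|\gamma_k\|,\ \|\hat\gamma_k\|\le\sqrt r/4,\qquad \mathbb E\|\hat\gamma_k-\gamma_k\|^2\le r/n.
$$

For $R\in\mathcal R_r$, put $b_k=\sqrt nR(\mu_k)$ and $a_k=\nabla R(\mu_k)$. The derivative constraints give
$$
|T_k-b_k|\le r\|U_k\|,\qquad
|T_k-b_k-a_k^\top U_k|\le\frac{\|U_k\|^2}{2r^2},\qquad
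\|\nabla R(Y_k)-a_k\|\le\frac{\|U_k\|}{r^2}. \tag{8}
$$
Define $\omega_k=(\zeta_k,\ \zeta_kU_k-\gamma_k)\in\mathbb R^{r+1}$. These vectors are independent and centred. By (8),
$$
\big|\mathcal N(R)-\mathrm{av}\{(b_k,a_k)^\top\omega_k\}\big|\le\mathrm{av}\,\rho_k, \tag{9}
$$
where
$$
\rho_k=\frac{|\zeta_k|\,\|U_k\|^2}{2r^2}+\frac{\|U_k\|}{4r^{3/2}}+r\|\hat\gamma_k-\gamma_k\|.
$$
For $n_0$ large enough, the moment bounds give
$$
\mathbb E\rho_k\le\frac1{8r}+\frac1{8r}+\frac{r^{3/2}}{\sqrt n}\le\frac1{2r},\qquad \mathbb E\rho_k^2\le\frac C{r^2}.
$$

**Step 2: an event of high probability.** As $R$ ranges over $\mathcal V_r$, the vector $(b_k,a_k)_{k\le m}$ ranges over a nonrandom subspace of $\mathbb R^{m(r+1)}$. By (4), its dimension is at most $m/r^6$. Let $\Pi$ be the orthogonal projection on it, with blocks $\Pi_{kl}$, and put $W_r=\|\Pi(\omega_1,\dots,\omega_m)\|$.

Since $\mathbb E\|\omega_k\|^2\le1/4+3r/16\le r/2$, we have $\mathbb EW_r^2\le m/(2r^5)$. By independence and centring,
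$$
\mathrm{Var}(W_r^2)\le\sum_k\mathbb E\|\omega_k\|^4+2\sum_{k\ne l}\mathbb E(\omega_k^\top\Pi_{kl}\omega_l)^2
\le Cr^2m+r^2\,\mathrm{tr}\,\Pi\le Cr^2m.
$$
Let $\mathcal G$ be the event that, for every $r\le\bar r$,
$$
\mathrm{av}\|U_k\|^2\le r,\qquad \mathrm{av}\,\rho_k\le1/r,\qquad W_r^2\le m/r^5.
$$
Chebyshev's inequality and a union bound give $\mathbb P(\mathcal G^c)\le C\bar r^{13}/m$.

**Step 3: the selected function.** In this step take $r=\hat r$ and $R=\hat R$. Since $0\in\mathcal R_r$, we have $\mathcal C(\hat R)\le0$, and hence
$$
\mathrm{av}\,\hat T_k^2\le r^{3/2}/2. \tag{10}
$$
On $\mathcal G$, the first bound in (8) then gives $\mathrm{av}\,b_k^2\le4r^3$. Thus $\mathrm{av}\|(b_k,a_k)\|^2\le9r^3$. By (9) and the Cauchy–Schwarz inequality,
$$
|\mathcal N(\hat R)|\le3r^{3/2}\,\frac{W_r}{\sqrt m}+\frac1r\le\frac4{\hat r}\qquad\text{on }\mathcal G.
$$
On the whole sample space, (10) gives $|\mathcal N(\hat R)|\le\bar r^{3/2}\{1+(\mathrm{av}\,\zeta_k^2)^{1/2}\}$. Therefore
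$$
\mathbb E\{|\mathcal N(\hat R)|\,\mathbb 1(\mathcal G^c)\}\le C\bar r^8/\sqrt m.
$$

**Step 4: comparison.** Now fix a nonrandom $r\le\bar r$ and $R\in\mathcal R_r$. Since $\mathcal B(0)\le1/4$, we may assume that $\mathcal B(R)\le1/4$. By (7), Step 3 and the definition of $\hat R$,
$$
\begin{aligned}
\mathcal L(\hat R)&\le\mathcal L(0)+\mathcal C(\hat R)+8/\hat r+2|\mathcal N(\hat R)|\,\mathbb 1(\mathcal G^c)\\
&\le\mathcal L(R)+2\mathcal N(R)+8/r+2|\mathcal N(\hat R)|\,\mathbb 1(\mathcal G^c).
\end{aligned}
$$
By (9), $\mathbb E\mathcal N(R)\le1/(2r)$. Also $\mathcal B(R)=\mathbb E\,\mathrm{av}(\zeta_k-b_k-a_k^\top U_k)^2$, so (8) gives
$$
\mathbb E\mathcal L(R)\le\Big\{\mathcal B(R)^{1/2}+\frac1{4r}\Big\}^2\le\mathcal B(R)+\frac1{2r}.
$$
Thus $\mathrm{Risk}\le\mathcal B(R)+9.5/r+C\bar r^8/\sqrt m$. The last term is at most $1/(2\bar r)$ for $n_0$ large enough. Taking $R=0$ and $r=\bar r$ gives (5). ∎

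### A.2 Proof of Theorem 4.2

By Theorem 4.1, it is enough to exhibit one good candidate. We first record a standard approximation result in the form we need. For a closed cube $Q$, let $cQ$ be the concentric cube with $c$ times its side.

**Lemma A.1.** *Let $\psi_n$ be uniformly bounded functions on a cube $2Q\subset\mathbb R^d$, with uniformly bounded and equicontinuous gradients. Suppose that $m$ satisfies the growth condition in one of the cases of (iii). In case (b), suppose that the $C^s$ norms of the $\psi_n$ are bounded. In case (c), suppose that the $\psi_n$ extend holomorphically, with a common bound, to a fixed complex neighbourhood of $2Q$.*

*Then there are polynomials $h_n$, of degree at most $D_n$ in each variable, such that $D_n^d=o(m)$ and, uniformly on $Q$,*
$$
h_n-\psi_n=o(n^{-1/2}),\qquad \nabla h_n-\nabla\psi_n=o(1),\qquad \nabla^2h_n=o(\sqrt n).
$$

*Proof.* Rescale so that $2Q=[-1,1]^d$. Put $\tilde\psi_n(z)=\psi_n(\cos z_1,\dots,\cos z_d)$, and let $\varpi$ be a common subadditive modulus of continuity of the gradients of these functions.

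Take a Schwartz function $K$, even in each variable, whose Fourier transform is one on $[-1/2,1/2]^d$ and zero outside $[-1,1]^d$. Let $\tilde h$ be the convolution of $\tilde\psi_n$ with $D^dK(D\,\cdot)$. It is a trigonometric polynomial, even and of degree at most $D$ in each variable. It is therefore a polynomial $h$ of the same degree in the $\cos z_j$.

The kernel $K$ has integral one, and all its other moments vanish. Taylor's formula gives
$$
\|\tilde h-\tilde\psi_n\|_\infty\le\frac{C\varpi(1/D)}{D},\qquad
\|\nabla\tilde h-\nabla\tilde\psi_n\|_\infty\le C\varpi(1/D),\qquad
\|\nabla^2\tilde h\|_\infty\le CD.
$$
In case (b), it improves the first bound to $CD^{-s}$. In case (c), the Fourier coefficients of $\tilde\psi_n$ decay geometrically, and the first bound becomes $Ce^{-cD}$.

Let $\epsilon_n\to0$ sufficiently slowly. In the three cases take $D_n$ to be the integer part of $\epsilon_n\sqrt n$, of $n^{1/(2s)}/\epsilon_n$ and of $c^{-1}\log n$, respectively. Then $D_n\to\infty$, $D_n=o(\sqrt n)$, $D_n^d=o(m)$, and the first bound is $o(n^{-1/2})$. The derivative bounds transfer to $Q$, because $\arccos$ is smooth on $[-1/2,1/2]$. ∎

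*Proof of Theorem 4.2.* By compactness, we may pass to a subsequence along which $\tau_n\to\tau_\infty$. For $n\le\infty$, write $\pi_n(\theta)=(P_{\tau_n,\theta}(t_j))_{j\ge1}$. By Condition (i), $\pi_n\to\pi_\infty$ together with first derivatives, uniformly in $j$ and on compact subsets of $\Omega$.

Let $f$ be the indicator that defines the target under $P_{\tau,\theta}$. For a finitely supported sequence $a$, put
$$
v(\tau,\theta,a)=\mathrm{Var}_{\tau,\theta}(f-a^\top\varphi).
$$
If $f$ has mean $u$ and $\varphi$ has mean $y$, this variance equals
$$
\gamma(u,u)-2\sum_ja_j\gamma(u,y_j)+\sum_{j,l}a_ja_l\gamma(y_j,y_l). \tag{11}
$$
So $v$ is continuous when $a$ has a fixed finite support.

The bound $V_{\tau,\theta}$ is also continuous near $\mathcal T\times\Theta$. For a point this follows from (i) and (ii). For a level we use two further facts. The quantity $V^{1/2}$ is the norm of a projection of $f$. Moreover, if $P$ and $P'$ are continuous with $p$th quantiles $\xi$ and $\xi'$, then
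$$
\mathbb E_P\{\mathbb 1(X\le\xi)-\mathbb 1(X\le\xi')\}^2=|p-P(\xi')|\le\|P-P'\|_\infty.
$$

Fix $\epsilon>0$.

**Step 1: a local equation for the family.** Fix $\theta^0\in\Theta$, and work under $P_{\tau_\infty,\theta^0}$. The constants and the $\varphi_j$ span a dense subspace of $L^2$. Since the information is nonsingular, the vectors $\mathrm{Cov}(\dot\ell,\varphi_j)=\nabla\pi_{\infty,j}(\theta^0)$ span $\mathbb R^d$. Choose a set $J$ of $d$ indices for which they form a basis.

Let $f^\perp$ be the residual of $f$ after projection on the constants and the scores. Approximate $f^\perp$ in $L^2$ by a constant plus a finite sum $a^\top\varphi$. The covariance of this sum with $\dot\ell$ is then small, and a small change of the coefficients indexed by $J$ makes it zero. We thus obtain a finitely supported $a$ with
$$
\sum_ja_j\nabla\pi_{\infty,j}(\theta^0)=0,\qquad v(\tau_\infty,\theta^0,a)<V_{\tau_\infty,\theta^0}+\epsilon. \tag{12}
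$$

Let $\pi_n^J$ consist of the coordinates of $\pi_n$ in $J$. We apply the inverse function theorem, whose constants are uniform in $n$ by the $C^1$ convergence. It gives a ball $B_0$ around $\theta^0$ and a cube $Q$ centred at $\pi_\infty^J(\theta^0)$ such that, for large $n$, the map $\pi_n^J$ is a diffeomorphism on $B_0$ whose image contains $2Q$. Define on $2Q$
$$
\psi_n=(a^\top\pi_n)\circ(\pi_n^J)^{-1}.
$$
Uniform $C^s$ bounds and uniform holomorphic bounds are preserved under such inversion and composition. So for $Q$ small enough, the $\psi_n$ satisfy the assumptions of Lemma A.1. Let $h_n$ be the polynomials that it provides.

For $\theta$ near $\theta^0$, the function $y\mapsto a^\top y-\psi_n(y_J)$ vanishes at $y=\pi_n(\theta)$. Let $a_n(\theta)$ be its gradient there. By the first part of (12), $a_n(\theta)\to a$ as $n\to\infty$ and $\theta\to\theta^0$. Hence there is an open ball $B\subset B_0$ around $\theta^0$ such that, for large $n$,
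$$
\pi_n^J(B)\subset\tfrac12Q,\qquad v(\tau_n,\theta,a_n(\theta))\le V_{\tau_n,\theta}+\epsilon\quad\text{for }\theta\in B\cap\Theta. \tag{13}
$$

**Step 2: joining the local equations.** Cover $\Theta$ by finitely many such balls $B$. Let $\delta>0$ be such that every subset of $\Theta$ of diameter at most $\delta$ lies in one of them. Choose an integer $i$ with three properties:

1. It exceeds all indices in the finitely many sets $J$ and in the supports of the vectors $a$.
2. The number $2/i$ is less than a quarter of the side of each $Q$.
3. For $\theta,\theta'\in\Theta$, the bound $\max_{j\le i}|\pi_{\infty,j}(\theta)-\pi_{\infty,j}(\theta')|\le3/i$ implies $\|\theta-\theta'\|\le\delta$.

The third property holds for large $i$ by compactness and identifiability.

For $c\in\{0,\dots,i\}^i$, let $\Theta_{n,c}$ be the set of $\theta\in\Theta$ for which $\pi_n(\theta)$ lies in the support of $\chi_{i,c}$. For large $n$, this set has diameter at most $\delta$. If it is nonempty, choose a ball of the cover that contains it, and denote the associated objects by $a^c$, $J^c$, $Q^c$, $h_n^c$ and $a_n^c(\theta)$. By (13) and the second property, $y_{J^c}\in Q^c$ for every $y$ in the support of $\chi_{i,c}$. Define
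$$
R_n(y)=\sum_{c:\,\Theta_{n,c}\neq\emptyset}\chi_{i,c}(y)\,\big\{(a^c)^\top y-h_n^c(y_{J^c})\big\}.
$$

By Lemma A.1, $\|\nabla R_n\|\le C$ and $\|\nabla^2R_n\|=o(\sqrt n)$ on $[0,1]^i$, with $C$ independent of $n$. Each monomial involves at most $d$ coordinates and has degree at most $D_n$ in each, where $D_n^d=o(m)$. Therefore, for every fixed $r\ge\max(i,C)$, we have $R_n\in\mathcal R_r$ for all large $n$.

**Step 3: the risk bound.** At $y=\pi_n(\theta)$ with $\theta\in\Theta_{n,c}$, the expression in braces is $o(n^{-1/2})$, and its gradient is $a_n^c(\theta)+o(1)$. Hence, uniformly in $\theta\in\Theta$,
$$
R_n(\pi_n(\theta))=o(n^{-1/2}),\qquad
\nabla R_n(\pi_n(\theta))=\sum_c\chi_{i,c}(\pi_n(\theta))\,a_n^c(\theta)+o(1).
$$
The function $v$ is convex in $a$. If $G_k=P_{\tau_n,\theta_k}$, then (13) gives
$$
\mathcal B(R_n)\le\frac1m\sum_kV_{\tau_n,\theta_k}+\epsilon+o(1). \tag{14}
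$$

In the general case put $d_k=\|G_k-P_{\tau_n,\theta_k}\|_\infty$. Replacing $\pi_n(\theta_k)$ by $\mu_k$ changes both $\sqrt nR_n$ and $\nabla R_n$ by $O(\sqrt n\,d_k)$. Expression (11) is Lipschitz in $(u,y,a)$ on bounded sets. So (14) also holds under (6).

Now apply Theorem 4.1. Let $n\to\infty$, then $r\to\infty$, and finally $\epsilon\to0$. ∎

### A.3 Proof of Theorem 4.3

We first show that attaining the parametric risk forces the parametric expansion at each level. This step follows the reasoning behind Le Cam's almost-everywhere efficiency theorems (see van der Vaart, 1998, Chapter 8). We then make the expansion uniform.

*Proof.* Let $\lambda$ be the density of the $\theta_k$. Write $\zeta_k(p)$ for $\zeta_k$ at level $p$, and put
$$
Z_k(p)=\zeta_k(p)-\Lambda_k(\xi_{k,p}),\qquad Z_k(0)=Z_k(1)=0.
$$

**Step 1: a fixed level.** We claim that
$$
\mathbb E\{\hat T_1(p)-Z_1(p)\}^2\to0. \tag{15}
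$$
Abbreviate $T=\hat T_1(p)$, $\zeta=\zeta_1(p)$ and $\Lambda=\Lambda_1(\xi_{1,p})=b(\theta_1)^\top S_1$, where $b$ is bounded on $\Theta$. Put $\bar V=\int V_\theta\lambda(\theta)\,d\theta$. Then $\mathbb E\Lambda^2=\mathbb E(\zeta\Lambda)=\bar V$. By symmetry and the uniformity in Theorem 4.2,
$$
\mathbb E(\zeta-T)^2\le\bar V+o(1).
$$
In particular $\mathbb ET^2$ is bounded, and
$$
\mathbb E(\zeta-T-\Lambda)^2=\mathbb E(\zeta-T)^2-\bar V+2\mathbb E(T\Lambda)\le2\mathbb E(T\Lambda)+o(1).
$$
It remains to show that $\mathbb E(T\Lambda)\to0$.

By the central limit theorem given $\theta_1$, the variable $\Lambda$ converges in distribution to a normal mixture with second moment $\bar V$. So $\Lambda^2$ is uniformly integrable. By the Cauchy–Schwarz inequality, $\mathbb E\{|T\Lambda|\,\mathbb 1(|T|>L)\}\to0$ as $L\to\infty$, uniformly in $n$. We may therefore replace $T$ by $T^L=T\,\mathbb 1(|T|\le L)$, with $L$ fixed.

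Let $e_n(\theta)$ be the mean of $T^L$ when the first sample is drawn from $P_\theta$, $\theta\in\Omega$. The other samples are independent of $\theta_1$. So by Condition (i), $e_n$ is $C^1$ and
$$
n^{-1/2}\nabla e_n(\theta)=\mathbb E_\theta(T^LS_1).
$$
These functions are bounded uniformly in $n$ on a neighbourhood of $\Theta$. Since $|e_n|\le L$, integration by parts gives $n^{-1/2}\int w^\top\nabla e_n\to0$ for every $C^1$ vector field $w$ with compact support in that neighbourhood. Approximating $\lambda b$ in $L^1$ by such fields gives
$$
\mathbb E(T^L\Lambda)=n^{-1/2}\int\lambda\,b^\top\nabla e_n\to0.
$$
This proves (15).

**Step 2: each fixed scale is retained.** The norm $\|\Delta_\ell Z_1\|_\infty$ is the largest absolute value among the $2^{\ell-1}$ quantities
$$
Z_1(p)-\tfrac12\{Z_1(p-2^{-\ell})+Z_1(p+2^{-\ell})\},
$$
where $p$ is an odd multiple of $2^{-\ell}$. Given $\theta_1$, each is a normalized sum of i.i.d. centred variables. Its variance is at most $2^{-\ell-1}$, which is the variance before the projection on the scores is removed. The central limit theorem and the normal fourth moment give
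$$
\limsup_n\ \mathbb E\min(1,\|\Delta_\ell Z_1\|_\infty)\le\big(2^{\ell-1}\cdot3\cdot2^{-2\ell-2}\big)^{1/4}<2^{-\ell/4}.
$$
The processes $Z_k$ are i.i.d. By Chebyshev's inequality, (15) and symmetry, $\mathbb P(E_\ell)\to1$ for each fixed $\ell$.

**Step 3: uniformity.** By symmetry and the definition of $E_\ell$, for every $L$ and $n$,
$$
\mathbb E\min\Big(1,\ \Big\|\sum_{L<\ell\le\log n}\mathbb 1(E_\ell)\,\Delta_\ell\hat T_1\Big\|_\infty\Big)\le\sum_{\ell>L}2^{-\ell/4}.
$$
By Steps 1 and 2, the sum over $\ell\le L$ equals $\mathcal I_LZ_1+o_p(1)$ in supremum norm.

The process $Z_1$ is asymptotically equicontinuous. Indeed, $\zeta_1$ is a uniform empirical process, and
$$
|\Lambda_1(\xi_{1,p})-\Lambda_1(\xi_{1,p'})|\le|p-p'|^{1/2}\,\|I_{\theta_1}^{-1/2}S_1\|.
$$
Letting $L\to\infty$, we obtain $\|\bar T_1-Z_1\|_\infty=o_p(1)$.

Since $G_1$ is continuous, almost surely
$$
Z_1(G_1(x))=\sqrt n\{F_1(x)-G_1(x)\}-\Lambda_1(x)\qquad\text{for all }x.
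$$
As $\|F_1-G_1\|_\infty=o_p(1)$, equicontinuity gives $\sqrt n(\check G_1-G_1)=\Lambda_1+o_p(1)$ uniformly.

Finally, put $\theta'=\theta_1+n^{-1/2}I_{\theta_1}^{-1}S_1$, which lies in $\Omega$ with probability tending to one. By Condition (i), $\sqrt n(P_{\theta'}-G_1)=\Lambda_1+o_p(1)$ uniformly. Taking a running supremum and truncating at one cannot increase the supremum distance to a distribution function. Hence
$$
\|\hat G_1^*-P_{\theta'}\|_\infty\le\|\check G_1-P_{\theta'}\|_\infty=o_p(n^{-1/2}),
$$
which completes the proof. ∎

### A.4 Proof of Corollary 4.1

This corollary follows from the delta method, applied conditionally on $\theta_1$.

*Proof.* Every subsequence has a further subsequence along which the conclusion of Theorem 4.3 holds given $\theta_1=\theta$, for almost every $\theta$. Given $\theta$, the process $\Lambda_1$ is bounded in probability in a fixed finite-dimensional space of continuous functions. Hadamard differentiability is uniform over compact sets of directions. It therefore gives the stated expansion conditionally on $\theta$, and dominated convergence gives it unconditionally.

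If $G'(\xi_p)>0$, the quantile functional is Hadamard differentiable at $G$, tangentially to functions continuous at $\xi_p$, with derivative $h\mapsto-h(\xi_p)/G'(\xi_p)$ (van der Vaart, 1998, Lemma 21.3). The last assertion is the central limit theorem for $S_1$. ∎

### A.5 Proof of Theorem 5.1

We perturb the family on a scale so fine that the other samples say little about the perturbation at $\theta_1$. We then use the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

*Proof.* After an affine change of parameter, assume that $\Theta\subset[0,1]^d$. Let $f=\mathbb 1(\cdot\le x)$. In this proof we omit the argument $x$ from $V_\theta$ and $\sigma^2_\theta$.

**Step 1: the class.** Define
$$
g_{\tau,\theta}=g_\theta\big[1+\tau(\theta)\{f-P_\theta(x)\}\big].
$$
Let $\mathcal T$ consist of the real functions $\tau$, of period one in each coordinate, with norm at most a small constant $c_0$. In the Hölder case we use the $C^s$ norm. In the analytic case we use the supremum norm of the holomorphic extension to $\{\|\mathrm{Im}\,\theta\|_\infty<1\}$. In both cases $\mathcal T$ is compact in the $C^1$ metric, and Condition (i) holds. The class has the required smoothness, because
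$$
P_{\tau,\theta}(t)=P_\theta(t)+\tau(\theta)\{P_\theta(t\wedge x)-P_\theta(t)P_\theta(x)\}.
$$

Condition (ii) holds for small $c_0$. The information stays nonsingular by continuity. If identifiability failed along a sequence $\tau\to0$, a subsequence of the offending pairs of parameters would converge to a common point of $\Theta$. Near that point, the $d$ coordinates chosen in Step 1 of Section A.2 are one-to-one for all small $\tau$. This is a contradiction.

**Step 2: a prior.** For an integer $D$ and $j\in\{0,\dots,D-1\}^d$, define the Fejér kernels
$$
K_j(\theta)=\prod_{l=1}^d\left[\frac{\sin\{\pi D(\theta_l-j_l/D)\}}{D\sin\{\pi(\theta_l-j_l/D)\}}\right]^2.
$$
They are nonnegative trigonometric polynomials of degree less than $D$ in each variable. They satisfy
$$
\sum_jK_j=1,\qquad \int_{[0,1]^d}K_j=D^{-d},\qquad \max_jK_j(\theta)\ge(2/\pi)^{2d}.
$$
Let
$$
\tau_z=An^{-1/2}\sum_jz_jK_j,
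$$
where the $z_j$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$.

We have $|\tau_z|\le An^{-1/2}$. By Bernstein's inequalities, the $C^s$ norm of $\tau_z$ is at most $CD^sAn^{-1/2}$, and its norm on the complex strip is at most $e^{2\pi dD}An^{-1/2}$. In the Hölder case take
$$
A=\kappa^{-s/(2s+d)},\qquad D=\lfloor(c\sqrt n/A)^{1/s}\rfloor,
$$
with $c$ small. In the analytic case take
$$
A=n^{1/4},\qquad D=\lfloor(\log n)/(10\pi d)\rfloor.
$$
For large $n$, every $\tau_z$ belongs to $\mathcal T$, and $\sup_z\|\tau_z\|_{C^1}\to0$. Thus $V_{\tau_z,\theta}\to V_\theta$ uniformly in $z$ and $\theta\in\Theta$.

The prior treats the populations symmetrically. So it suffices to bound the Bayes risk of $\delta_1$, uniformly over estimators. We may assume that $0\le\delta_1\le1$.

**Step 3: integration by parts.** Put
$$
c_k=\sum_jK_j(\theta_1)K_j(\theta_k)\in[0,1].
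$$
Then $c_1\ge(2/\pi)^{4d}$, and $\mathbb E(c_k\mid\theta_1)\le\|\lambda\|_\infty D^{-d}$ for $k\ge2$.

Let $\beta:\Theta\to[0,1]$ be measurable. Let $w$ be a $C^1$ vector field with compact support in $\{\lambda>0\}$. In the variables $(\theta_1,z)$, consider the vector field
$$
u=\Big(n^{-1/2}w(\theta_1),\ \ \frac{\beta(\theta_1)}{Ac_1}\big(K_j(\theta_1)\big)_j\Big).
$$
Let $\mathfrak p$ be the joint density of $\theta_1$, $z$ and the data, given $\theta_2,\dots,\theta_m$. Put $H=\mathrm{div}(\mathfrak pu)/\mathfrak p$ and $e=\sqrt n\{\delta_1-G_1(x)\}$.

Since $G_1(x)=P_{\theta_1}(x)+\tau_z(\theta_1)\sigma^2_{\theta_1}$, integration by parts gives
$$
\mathbb E(eH)=\sqrt n\,\mathbb E\{u^\top\nabla_{\theta_1,z}G_1(x)\}
=\int\mathrm{Cov}_\theta(f,\phi_\theta)\,\lambda(\theta)\,d\theta+o(1), \tag{16}
$$
where $\phi_\theta=w(\theta)^\top\dot\ell_\theta+\beta(\theta)f$. There are no boundary terms. Differentiation under the integral is justified because $\delta_1$ is bounded and the likelihood is continuously differentiable in $L^1$.

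The variable $H$ is a sum of contributions from the samples and from the prior. Given the parameters, the contributions of the samples are independent and centred. Their sizes are as follows.

- Sample 1 has conditional second moment $\mathrm{Var}_{\theta_1}(\phi_{\theta_1})+o(1)$.
- Sample $k\ge2$ has conditional second moment at most $\beta(\theta_1)^2c_k^2/c_1^2$.
- The prior on $z$ has second moment $\pi^2\beta(\theta_1)^2/(A^2c_1)$ given $\theta_1$.
- The prior on $\theta_1$ contributes $n^{-1/2}\mathrm{div}(\lambda w)/\lambda$, which is uniformly $O(n^{-1/2})$.

After averaging over $\theta_2,\dots,\theta_m$, the second and third items total at most $C\beta(\theta_1)^2(mD^{-d}+A^{-2})$. By our choices of $A$ and $D$, the upper limit of $C(mD^{-d}+A^{-2})$ is at most $\eta$, for a suitable constant in the theorem. Hence
$$
\mathbb EH^2\le\int\{\mathrm{Var}_\theta(\phi_\theta)+\eta\beta(\theta)^2\}\,\lambda(\theta)\,d\theta+o(1). \tag{17}
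$$

**Step 4: optimization.** Insert (16) and (17) in the inequality $\mathbb Ee^2\ge2\mathbb E(eH)-\mathbb EH^2$, and let $n\to\infty$. Then let $w$ tend to $(1-\beta)I_\theta^{-1}\dot P_\theta(x)$ in $L^2(\lambda)$. In the limit,
$$
\mathrm{Cov}_\theta(f,\phi_\theta)=V_\theta+\beta\Gamma_\theta,\qquad \mathrm{Var}_\theta(\phi_\theta)=V_\theta+\beta^2\Gamma_\theta.
$$
Therefore
$$
\liminf_n\mathbb Ee^2\ge\int\{V_\theta+2\beta\Gamma_\theta-\beta^2(\Gamma_\theta+\eta)\}\,\lambda(\theta)\,d\theta.
$$
The choice $\beta=\Gamma_\theta/(\Gamma_\theta+\eta)$ proves the bound. The prior is supported in a shrinking $C^1$ neighbourhood of $\tau=0$, which gives the last assertion. ∎
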